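# Robust Local Search without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

The robust local search of Bertsimas, Nohadani and Teo minimizes the worst cost over a Euclidean ball of implementation errors of radius $\Gamma$. It steps away from the worst errors, which an oracle supplies. Its convergence theorem assumes a convex, continuously differentiable cost. We remove both assumptions.

For a continuous cost and the original step size rule, bounded iterates accumulate at a design satisfying an inequality that, for locally Lipschitz costs, excludes descent directions. Even for a discontinuous cost with a finite initial gap, the method reaches an approximate local minimum in a number of oracle calls independent of the dimension. Here, designs within distance $r$ are compared at an error radius greater than $\sqrt{\Gamma^2+r^2}$. For $r\le\Gamma$, this threshold is sharp.

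For a $G$-Lipschitz cost with initial gap at most $G\Gamma$, the method comes within $\varepsilon\Gamma$ of a point of slope at most $\varepsilon G$ in $O(\varepsilon^{-4})$ calls. In high dimension, no randomized method with the same oracle improves this order, even on smooth costs.

*Subject classifications:* Robust optimization; Nonconvex optimization; Implementation errors; Oracle complexity

## 1. Introduction

A design is rarely built exactly as specified. It is therefore natural to judge a design $x$ by the largest cost $g(x)$ that an error of norm at most $\Gamma$ can produce. When the nominal cost $f$ comes from a simulation, it need not be convex, and remeshing or a change of regime can introduce kinks and jumps.

Bertsimas, Nohadani and Teo (2007), henceforth BNT, proposed a geometric method for this problem: locate the worst errors and move away from all of them. Their Theorem 2 proves convergence when $f$ is convex and continuously differentiable. It gives no rate, and it does not cover the nonconvex applications for which the method was designed.

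Later guarantees for nonconvex problems use other algorithms and require smoothness. An outer approximation method converges to Clarke stationary points (see Menickelly and Wild 2020). If $f$ is $G$-Lipschitz with an $L$-Lipschitz gradient, then $g$ is weakly convex. Gradient steps at worst errors then come within $O(s/L)$ of a point of slope $s$ after $O(LG^2\Delta/s^4)$ inner maximizations, where $\Delta$ is the initial gap (see Davis and Drusvyatskiy 2019, Jin et al. 2020). Li and Pan (2026) proved this order optimal for general weakly convex functions with a first-order oracle.

This theory does not apply to a merely Lipschitz cost. For instance, $f(x)=-\|x\|$ gives $g(x)=-(\|x\|-\Gamma)_+$, which is not weakly convex. For general Lipschitz objectives, randomized first-order methods reach the weaker Goldstein stationarity at a dimension-free rate (see Zhang et al. 2020), while deterministic ones need exponentially many queries (see Kornowski 2026). Getting near a point of small slope takes exponentially many queries even with randomization (see Kornowski and Shamir 2022).

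In this paper, we show that the *locations* of the worst errors carry enough information to avoid these obstacles. We obtain four results.

1. The convergence theorem of BNT extends to every continuous cost, provided that the iterates are bounded. The convex theorem follows as a special case (Theorem 1).
2. With a constant step and a stopping rule, the method has a deterministic, dimension-free iteration bound. This needs a finite initial gap, but neither continuity nor exact worst errors (Theorem 2). For Hölder costs of exponent above $1/2$, the output lies near a point of small slope (Corollary 1).
3. The accuracy reached in Theorem 2 is the limit of what subexponentially many calls can achieve, for comparison distances up to $\Gamma$ (Theorem 3).
4. For Lipschitz costs with $\Delta\le G\Gamma$, at high accuracy and in high dimension, the iteration bound is optimal up to a constant. It remains so for costs with a $(G/\Gamma)$-Lipschitz gradient (Theorem 4).

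All our bounds count neighborhood explorations, that is, exact or approximate global maximizations over a ball. BNT's theorem uses the same oracle in its exact form. One exploration may itself be expensive, and we make no claim about the number of evaluations of $f$.

Several tools are borrowed. Tracking the distance to a competitor is the classical analysis of normalized subgradient steps (see Shor 1998). The Pythagorean argument below is familiar from minimum enclosing balls (see Bădoiu and Clarkson 2003). Comparison at a slightly larger error radius is used in tolerant robust learning (see Bhattacharjee et al. 2022). Further credits accompany the proofs.

**Structure of the paper:** Section 2 defines the problem and the optimality conditions. Section 3 analyzes the algorithm, and Section 4 gives the lower bounds. Section 5 adds parameter uncertainties, and Section 6 concludes. The longer proofs are in the appendices.

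## 2. The Robust Problem and Its Local Minima

### 2.1. Problem Definition

Norms are Euclidean, and $B(x,R)$ denotes a closed ball. Throughout, $f:\mathbb R^n\to\mathbb R$ is bounded above on bounded sets. The *worst case cost at radius $R$* is

$$g_R(x):=\sup_{y\in B(x,R)}f(y).$$

The uncertainty set is $\mathcal U:=B(0,\Gamma)$ with $\Gamma>0$, and the robust problem is to minimize $g:=g_\Gamma$. The set of worst errors is

$$\mathcal U^*(x):=\{u\in\mathcal U\mid f(x+u)=g(x)\}.$$

If $f$ is continuous, then $g_R(x)$ is continuous in $(x,R)$, and $\mathcal U^*$ has nonempty compact values and a closed graph.

The *slope* of $g$ at $x$ is $\limsup_{z\to x}(g(x)-g(z))_+/\|z-x\|$. A point of slope zero has no descent direction, so it is a robust local minimum in the first-order sense of BNT.

### 2.2. A Geometric Optimality Condition

BNT aim for designs that are surrounded by their worst errors, meaning $0\in\operatorname{conv}\mathcal U^*(x)$. Such designs satisfy an inequality that involves no derivatives.

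**Definition 1.** A design $x$ is a *Pythagorean minimum* if

$$g(x)\le g_R(z)\qquad\text{for all } z\in\mathbb R^n \text{ and all } R\ge\sqrt{\Gamma^2+\|z-x\|^2}.$$

**Proposition 1.**

*(a) If $0\in\operatorname{conv}\mathcal U^*(x)$, then $x$ is a Pythagorean minimum.*

*(b) If $f$ is locally Hölder with exponent $\alpha>1/2$, then $g$ has slope zero at every Pythagorean minimum.*

*(c) If $f$ is convex, the Pythagorean minima are the global minimizers of $g$.*

*Proof.* (a) Given $z$, some $u\in\mathcal U^*(x)$ has $\langle u,x-z\rangle\le0$. Then $\|x+u-z\|^2\le\Gamma^2+\|x-z\|^2$, so $g_R(z)\ge f(x+u)=g(x)$.

(b) Taking $R=\Gamma+\|z-x\|^2/(2\Gamma)$ gives $g(x)\le g(z)+O(\|z-x\|^{2\alpha})$ as $z\to x$.

(c) Here $f$ is locally Lipschitz and $g$ is convex, so (b) gives global optimality. The converse follows from $g\le g_R$ for $R\ge\Gamma$. □

For finite bounds, we use an approximate version.

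**Definition 2.** A design $x$ is an *$(r,\delta,\sigma)$-minimum* if

$$g(x)\le g_{\Gamma+\delta}(z)+\sigma\qquad\text{for all }z\in B(x,r).$$

In words, no design within distance $r$ improves on $x$ by more than $\sigma$ while also tolerating an extra error of $\delta$.

## 3. Local Search for General Cost Functions

### 3.1. The Algorithm

**Algorithm 1** (robust local search of BNT).

*Step 0. Initialization:* Choose $x^1$, step sizes $t_k>0$, an exploration accuracy $\zeta\ge0$ and a tolerance $\beta\ge0$. Set $k:=1$.

*Step 1. Neighborhood Exploration:* Obtain a nonempty compact set $\mathcal M^k\subseteq\mathcal U$ such that

$$\tilde g^k:=\inf_{u\in\mathcal M^k}f(x^k+u)\ \ge\ g(x^k)-\zeta .$$

*Step 2. Robust Local Move:* Let $\bar u^k$ be the point of least norm in $\operatorname{conv}\mathcal M^k$. If $\|\bar u^k\|\le\beta$, return $x^k$. Otherwise set $x^{k+1}:=x^k-t_k\bar u^k/\|\bar u^k\|$, increase $k$ and go to Step 1.

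BNT obtain their direction from the cone program $\min_{\|d\|\le1}\max_{u\in\mathcal M^k}\langle d,u\rangle$. Its value is $-\|\bar u^k\|$, and its solution is the direction in Step 2. The choice $\mathcal M^k=\mathcal U^*(x^k)$ is therefore their Algorithm 1. Other choices are instances of their heuristic Algorithm 2. A single nearly worst error is an admissible $\mathcal M^k$.

The analysis rests on the fact that a costly neighbor cannot lie in the ball of a better design.

**Proposition 2.** *Fix $z$ and $R>0$, and put $P(x):=R^2-\Gamma^2-\|x-z\|^2$. If $g_R(z)<\tilde g^k$, then*

$$2\langle\bar u^k,x^k-z\rangle>P(x^k).\tag{1}$$

*If, in addition, a step is taken, then*

$$P(x^{k+1})>P(x^k)+\frac{t_kP(x^k)}{\|\bar u^k\|}-t_k^2.\tag{2}$$

*Proof.* Every $u\in\mathcal M^k$ has $f(x^k+u)>g_R(z)$. Hence

$$R^2<\|x^k+u-z\|^2\le\Gamma^2+2\langle u,x^k-z\rangle+\|x^k-z\|^2.$$

Taking a convex combination gives (1). Expanding $\|x^{k+1}-z\|^2$ then gives (2). □

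### 3.2. Convergence

**Theorem 1.** *Let $f$ be continuous, $\zeta=\beta=0$, $t_k\to0$ and $\sum_kt_k=\infty$. If Algorithm 1 stops, it returns a Pythagorean minimum. Otherwise, the following hold.*

*(a) If the iterates are bounded, every accumulation point at which $g$ equals $\liminf_kg(x^k)$ is a Pythagorean minimum. At least one such point exists.*

*(b) Suppose that the iterates are bounded and that either*

- *(i) the set of values of $g$ at Pythagorean minima has empty interior, or*
- *(ii) $f$ is locally Lipschitz and $\sum_kt_k^2<\infty$.*

*Then $g(x^k)$ converges, and every accumulation point is a Pythagorean minimum.*

*(c) If $f$ is convex with a nonempty bounded set of minimizers, the iterates are bounded, and their distance to the set of global minimizers of $g$ tends to zero.*

Part (c) is Theorem 2 of BNT without differentiability. By Proposition 1(b), the Pythagorean minima found in (a) and (b) are robust local minima whenever $f$ is locally Lipschitz.

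The proof is in Appendix A. Its main idea is that, once $P(x^k)$ is positive and the steps are small, (2) makes $P$ grow for as long as the competitor $z$ is better. Since $P$ is bounded above, this cannot go on forever.

### 3.3. Finite Termination

Fix $\sigma>0$ and an integer $m\ge1$. We add the following rule, which does not change the iterates.

*Stopping rule.* Keep an incumbent index $i$, initially $1$. After Step 1 of iteration $k$, set $i:=k$ if $\tilde g^k<\tilde g^i-\sigma$. If iteration $k=i+m-1$ is completed without stopping, return $x^i$.

**Theorem 2.** *Let $f$ be any function bounded above on bounded sets, with $g(x^1)-\inf g\le\Delta<\infty$. Let $r,\delta,\sigma>0$, and suppose that*

$$A:=(\Gamma+\delta)^2-\Gamma^2-r^2>0.$$

*Take $t_k=A/(2\Gamma)$, $\beta\le A/(2r)$ and $m=\lceil4\Gamma^2r^2/A^2\rceil$. Then Algorithm 1 with the stopping rule returns an $(r,\delta,\sigma+\zeta)$-minimum after at most*

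$$m\Big(1+\frac{\Delta+\zeta}{\sigma}\Big)$$

*explorations.*

*Proof.* Put $R=\Gamma+\delta$ and $t=A/(2\Gamma)$. Suppose first that Step 2 returns $x^k$, and let $z\in B(x^k,r)$. Then $2\langle\bar u^k,x^k-z\rangle\le2\beta r\le A\le P(x^k)$. Thus (1) fails, and $g(x^k)-\zeta\le\tilde g^k\le g_R(z)$.

Suppose next that the stopping rule returns $x^i$, and that $g_R(z)<\tilde g^i-\sigma$ for some $z\in B(x^i,r)$. Proposition 2 then applies for $k=i,\dots,i+m-1$. Since $P(x^i)\ge A$ and $\|\bar u^k\|\le\Gamma$, induction in (2) gives

$$P(x^{k+1})>P(x^k)+tA/\Gamma-t^2=P(x^k)+t^2.$$

It follows that $\|x^{i+m}-z\|^2<r^2-mt^2\le0$, which is impossible. Hence $g(x^i)\le\tilde g^i+\zeta\le g_R(z)+\sigma+\zeta$ for all $z\in B(x^i,r)$.

Finally, all $\tilde g^k$ are at least $\inf g-\zeta$, and $\tilde g^1\le g(x^1)$. So the incumbent changes at most $(\Delta+\zeta)/\sigma$ times, and each incumbent lasts at most $m$ iterations. □

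### 3.4. Rates of Approach to Stationary Points

**Corollary 1.** *Let $g(x^1)-\inf g\le\Delta$, $G>0$, $\varepsilon\in(0,1]$ and $\alpha\in(1/2,1]$. Suppose that either*

*(a) $|f(y)-f(z)|\le G\Gamma^{1-\alpha}\|y-z\|^\alpha$ for all $y,z$, or*

*(b) $\nabla f$ is $L$-Lipschitz, $\alpha=1$ and $G=11L\Gamma$.*

*Put $\rho=(\varepsilon/4)^{1/(2\alpha-1)}$. Apply Theorem 2 with $r=\rho\Gamma$, $\delta=\rho^2\Gamma$ and $\zeta\le\sigma=G\Gamma\rho^{2\alpha}$. Then the output lies within $\rho\Gamma\le\varepsilon\Gamma$ of a point where $g$ has slope at most $\varepsilon G$. The number of explorations is at most*

$$\frac{10}{\rho^2}+\frac{5\Delta}{G\Gamma\rho^{2+2\alpha}}.$$

The proof is in Appendix B. For $\alpha=1$, the bound reads

$$160\,\varepsilon^{-2}+1280\,\frac{\Delta}{G\Gamma}\,\varepsilon^{-4}.\tag{3}$$

In terms of the slope $s=\varepsilon G$, its leading term is $O(G^3\Delta/(\Gamma s^4))$. This is the weakly convex bound with $G/\Gamma$ in place of $L$, and it holds without smoothness.

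The exponent $1/2$ cannot be included. Take $\Gamma=1$ and the bounded $1/2$-Hölder cost

$$f(y_1,y_2)=\sin y_1-2\sqrt{(1-|y_2|)_+}.$$

On the unit disc, $f(u)\le\sin u_1-\sqrt2|u_1|$, so $\mathcal U^*(0)=\{(0,\pm1)\}$. Started at the origin with $\mathcal M^1=\mathcal U^*(0)$, the algorithm stops at once. Yet $g$ has slope at least $\cos1.1>0.4$ throughout $B(0,0.1)$.

## 4. Limits on All Methods

We now give the competing methods a generous oracle. A call at $x$ returns $g(x)$, the whole set $\mathcal U^*(x)$, and the germ of $f$ at $x$ and at every point of $x+\mathcal U^*(x)$. The germs determine the values and all existing derivatives at these points. A method may be randomized, may call the oracle anywhere, and may output a point that it has not queried.

### 4.1. A Sharp Threshold

**Theorem 3.** *Let $0<r\le\Gamma$, $\delta\ge0$ and $\sigma,G>0$. Put*

$$\kappa:=\frac1\Gamma\Big(\sqrt{\Gamma^2+r^2}-\Gamma-\delta-\frac\sigma G\Big),$$

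*and consider $G$-Lipschitz costs with $g(0)-\inf g\le2G\Gamma$.*

*(a) If $\kappa<0$, Algorithm 1 with the stopping rule, started at $0$ with suitable parameters, finds an $(r,\delta,\sigma)$-minimum in a number of calls independent of $n$.*

*(b) If $\kappa>0$ and $n\ge2$, then for every method making at most $K$ calls there is such a cost on which the method outputs an $(r,\delta,\sigma)$-minimum with probability at most*

$$2(K+1)\exp\big(-(n-1)\kappa^2/128\big).$$

If $A<0$ in Theorem 2, then $\kappa>0$ for large $G$. So for $r\le\Gamma$, exponentially many calls are needed on the other side of the condition $A>0$.

The proof, in Appendix C, hides a better design in a random direction, in the spirit of Kornowski and Shamir (2022). Below the Pythagorean radius, the ball of that design covers an exponentially small part of the sphere of errors.

### 4.2. Optimality of the Rate

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $G,\Gamma,\Delta>0$, and suppose that*

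$$\eta:=\frac{\Delta}{G\Gamma}\le1,\qquad 0<\varepsilon\le c\sqrt\eta,\qquad n\ge C\varepsilon^{-8}\log(1/\varepsilon).$$

*For every method making at most $c\,\eta\,\varepsilon^{-4}$ calls, there is a cost $f$ such that*

- *$f$ is $G$-Lipschitz, $\nabla f$ is $(G/\Gamma)$-Lipschitz, and $g(0)-\inf g\le\Delta$;*
- *with probability at least $3/4$, the slope of $g$ exceeds $\varepsilon G$ at every point within $c\sqrt\eta\,\Gamma$ of the output.*

Since $\varepsilon\Gamma\le c\sqrt\eta\,\Gamma$, the bound (3) is optimal up to a constant in this range. Taking $G=L\Gamma$ shows the same for Corollary 1(b).

The proof is in Appendix D. It follows the method of randomly rotated chains, in which each call reveals one direction (see Carmon et al. 2020). Like the construction of Li and Pan (2026), our chain combines a maximum of tilted pieces with smooth measures of progress, and a dominating outer term neutralizes large queries. Their theorem does not cover our setting. Here the objective must be the worst case cost of a smooth function over a ball, and the oracle solves that maximization globally and also reveals the nominal cost.

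## 5. Implementation Errors Together with Parameter Uncertainties

Following BNT, let the cost be $f(x,p)$ with nominal parameter $\bar p$, and define

$$g_R(x):=\sup\{f(x+u_x,\bar p+u_p)\mid\|(u_x,u_p)\|\le R\}.$$

In Algorithm 1, let $\mathcal M^k$ consist of joint errors $u=(u_x,u_p)$, and let $\bar u^k$ be the point of least norm in the convex hull of their components $u_x$. Since

$$\|(x^k+u_x-z,\,u_p)\|^2=\|u\|^2+2\langle u_x,x^k-z\rangle+\|x^k-z\|^2,$$

Proposition 2 holds unchanged. Theorem 2 and Corollary 1(a), with the Hölder condition imposed jointly in $(x,p)$, follow by the same proofs. Their bounds do not depend on the number of uncertain parameters.

## 6. Conclusions

Given an exploration oracle, robust local search needs neither convexity nor derivatives, because the curvature of the error ball takes the place of a smoothness constant. The resulting bounds are deterministic and dimension-free. In the ranges of Theorems 3 and 4, neither the accuracy threshold nor the Lipschitz rate can be improved. We have not determined the optimal rate for Hölder exponents strictly between $1/2$ and $1$, nor the optimal dependence on $\Delta$ when $\Delta>G\Gamma$.

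## Appendix A: Proof of Theorem 1

If the algorithm stops, Proposition 1(a) applies. Assume that it does not. For (a) and (b), let $X$ be a closed ball containing the iterates.

If $\bar x$ is not a Pythagorean minimum, continuity in $R$ gives a pair $(z,R)$ with

$$g_R(z)<g(\bar x),\qquad 2A:=P(\bar x)>0.\tag{4}$$

In particular, the set $Z$ of Pythagorean minima is closed. Let $k$ be such that $P(x^k)\ge A$ and $t_j\le A/(2\Gamma)$ for all $j\ge k$. If $g(x^j)>g_R(z)$ for $k\le j<l$, then (2) gives $P(x^{j+1})\ge P(x^j)+t_jA/(2\Gamma)$ for these $j$. Since $P\le R^2$,

$$\sum_{k\le j<l}t_j\le S:=2\Gamma R^2/A.\tag{5}$$

**Part (a).** By compactness, some accumulation point $\bar x$ has $g(\bar x)=\liminf g(x^k)$. If such a point were not in $Z$, then (5) would hold for some $k$ and all $l$. This contradicts $\sum t_j=\infty$.

**Part (b).** By (a), it suffices to show that $g(x^k)$ converges.

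*Case (i).* We use an upcrossing argument in the style of Nurminskii (1973). Suppose that $g(x^k)$ does not converge. The compact set $g(Z\cap X)$ has empty interior. So it misses an interval $[\gamma_1,\gamma_2]$ with

$$\liminf g(x^k)<\gamma_1<\gamma_2<\limsup g(x^k).$$

The function $x\mapsto\operatorname{dist}(0,\operatorname{conv}\mathcal U^*(x))$ is lower semicontinuous, by the closed graph property and Carathéodory's theorem. By Proposition 1(a), it is at least some $\mu>0$ on the compact set $\{x\in X\mid\gamma_1\le g(x)\le\gamma_2\}$.

Because $g(x^{k+1})-g(x^k)\to0$, there are arbitrarily late pairs $k<l$ with

$$g(x^{k-1})<\gamma_1,\qquad \gamma_1\le g(x^j)\le\gamma_2\quad(k\le j<l),\qquad g(x^l)>\gamma_2.$$

Along a subsequence of these pairs, $x^k\to\bar x$ with $g(\bar x)=\gamma_1$. Thus $\bar x\notin Z$, and (5) holds with a fixed $S$ for all late pairs of the subsequence.

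Now apply (2) with $z=x^{k-1}$ and $R=\Gamma$. For $s_j:=\|x^j-x^{k-1}\|^2$, it gives $s_{j+1}\le(1+t_j/\mu)s_j+t_j^2$ when $k\le j<l$. Hence

$$s_l\le e^{S/\mu}\Big(t_{k-1}^2+S\sup_{j\ge k}t_j\Big)\to0.$$

So $x^l\to\bar x$, contradicting $g(x^l)>\gamma_2$.

*Case (ii).* We use a Moreau envelope, as Davis and Drusvyatskiy (2019) do for weakly convex functions. Let $G>0$ be a Lipschitz constant of $f$ on $X+\mathcal U$, and define the continuous function

$$E(x):=\min_{z\in X}\{g(z)+(G/\Gamma)\|z-x\|^2\}.$$

Let $z$ attain $E(x^k)$, and put $s_k=\|z-x^k\|^2$. For $u\in\mathcal M^k$,

$$g(z)+Gs_k/\Gamma\le g(x^k)=f(x^k+u)\le g(z)+G(\|x^k+u-z\|-\Gamma)_+.$$

If $s_k>0$, then $\|x^k+u-z\|\ge\Gamma+s_k/\Gamma$, and squaring gives $2\langle u,x^k-z\rangle\ge s_k$. This last inequality is trivial if $s_k=0$. Using the same $z$ at $x^{k+1}$, we obtain

$$E(x^{k+1})\le E(x^k)+(G/\Gamma)(t_k^2-t_ks_k/\Gamma).$$

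Therefore $E(x^k)$ converges and $\sum t_ks_k<\infty$. As $0\le g(x^k)-E(x^k)\le G\sqrt{s_k}$, we get $\sum t_k(g(x^k)-E(x^k))^2<\infty$.

The steps taken from inside any ball centered at an accumulation point have infinite total length. Indeed, the iterates either remain in the ball eventually or travel infinitely often from its inner half to its exterior. Hence $g=E=\lim E(x^k)$ at every accumulation point, and $g(x^k)$ converges.

**Part (c).** The functions $f$ and $g\ge f$ are coercive, so $Y:=\{x\mid g(x)\le g_{2\Gamma}(0)\}$ is bounded. Let $x^k\notin Y$, $u\in\mathcal M^k$ and $q\in\partial f(x^k+u)$. From $f(2u)<f(x^k+u)$ we get $\langle q,u-x^k\rangle<0$, and so $q\neq0$.

Since $u$ is a worst error, it maximizes $\langle q,\cdot\rangle$ over $\mathcal U$. Thus $u=\Gamma q/\|q\|$ and $\langle u,x^k\rangle>\Gamma^2$. Consequently,

$$\|x^{k+1}\|^2\le\|x^k\|^2-2\Gamma t_k+t_k^2.$$

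For large $k$, a step from outside $Y$ therefore does not increase the norm, and the iterates are bounded. Proposition 1(c) and case (i) finish the proof. □

## Appendix B: Proof of Corollary 1

We have $\rho\le\varepsilon/4$ and $A\ge\rho^2\Gamma^2$, so $m\le5/\rho^2$. Theorem 2 gives the stated count and an $(r,\delta,2\sigma)$-minimum $x$. We claim that

$$g_{\Gamma+\delta}(z)\le g(z)+\sigma\qquad\text{for all }z\in B(x,r).\tag{6}$$

In case (a), this follows by projecting $B(z,\Gamma+\delta)$ onto $B(z,\Gamma)$.

In case (b), the same argument applies once we show that $\|\nabla f\|\le G$ on $B(x,\Gamma+r+\delta)$. On this ball, $\nabla f$ differs from $\nabla f(x)$ by at most $\frac{21}{16}L\Gamma$. If $\nabla f(x)\ne0$, put $z=x-r\nabla f(x)/\|\nabla f(x)\|$. Each point of $B(z,\Gamma+\delta)$ has the form $y+(z-x)+w$ with $y\in B(x,\Gamma)$ and $\|w\|\le\delta$. Since $\delta\le r/4$, the mean value theorem gives

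$$g(x)-2\sigma\le g_{\Gamma+\delta}(z)\le g(x)-\tfrac34r\|\nabla f(x)\|+\tfrac{21}{16}L\Gamma\cdot\tfrac54r.$$

As $2\sigma\le Gr/2$, we find $\|\nabla f(x)\|\le\frac23G+\frac{35}{16}L\Gamma$. So $\|\nabla f\|\le\frac23G+\frac72L\Gamma\le G$ on the ball, which proves (6).

It follows that $g(x)\le g(z)+3\sigma$ on $B(x,r)$. Let $\hat z$ minimize $g(z)+(4\sigma/r)\|z-x\|$ over this ball. Comparison with $z=x$ gives $\|\hat z-x\|\le3r/4$. Hence $\hat z$ is an interior point, and the slope of $g$ there is at most $4\sigma/r=\varepsilon G$. □

## Appendix C: Proof of Theorem 3

We use the following bound here and in Appendix D (see Ball 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of a $q$-dimensional subspace, then for fixed $x$ and $\tau>0$,

$$\Pr\big(|\langle v,x\rangle|>\tau\|x\|\big)\le2e^{-q\tau^2/2}.\tag{7}$$

**Part (a).** Choose $\sigma_1\in(0,\sigma)$ so small that $\delta_1:=\delta+(\sigma-\sigma_1)/G$ exceeds $\sqrt{\Gamma^2+r^2}-\Gamma$. Apply Theorem 2 to $(r,\delta_1,\sigma_1)$ with $\zeta=0$, and use $g_{\Gamma+\delta_1}\le g_{\Gamma+\delta}+\sigma-\sigma_1$.

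**Part (b).** By scaling, let $G=\Gamma=1$, and put $R_0=\sqrt{1+r^2}$. Fix a unit vector $e$. For a unit vector $v\perp e$, define

$$h_0(y)=\min\Big\{\|y\|-1,\frac{\|y\|-1}2\Big\},\qquad h_1(y)=\frac\kappa4-\|y-e\|,\qquad h_2(y)=\|y-rv\|-R_0+\frac\kappa2 .$$

Let $h=\max\{h_0,h_1\}$, which does not depend on $v$, and let $f=\min\{h,h_2\}$. Then $f$ is $1$-Lipschitz, $f\ge-\sqrt2$ and $g(0)\le\kappa/4$, so the gap is at most $2$. Since $\|e-rv\|=R_0$, the triangle inequality gives $h_1<h_2$ everywhere.

Call $y$ *blind* if $|\langle v,y\rangle|\le\kappa\|y\|/8$. For blind $y$,

$$\Big|\|y-rv\|-\sqrt{\|y\|^2+r^2}\Big|\le\frac{2r|\langle v,y\rangle|}{\sqrt{\|y\|^2+r^2}}\le\frac\kappa4.\tag{8}$$

The function $s\mapsto\sqrt{s^2+r^2}-R_0$ vanishes at $1$. Its derivative is at most $1$, and it is at least $1/2$ for $s\ge1$. Together with (8), this shows that $h_0<h_2$, and hence $h<h_2$, at blind points.

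*A blind call reveals nothing about $v$.* Let $x$ be blind, and let $y$ maximize $h$ on $B(x,1)$. If $h(y)=h_1(y)$, then $h(y)<h_2(y)$. Otherwise $y$ maximizes $h_0$, and $h(y)=\|x\|/2$. In that case $x\ne0$, because $h_1(e)>0$, and $y=x+x/\|x\|$ is blind. Thus $f=h$ near $x$ and near every maximizer of $h$. Since $f\le h$, the oracle gives the same answer for $f$ as for $h$.

*No blind point is an $(r,\delta,\sigma)$-minimum.* For blind $x$, we have just seen that $g(x)=\max_{B(x,1)}h\ge\|x\|/2$.

If $\|x\|\le r$, then (8) gives $\|x-rv\|\le r+\|x\|/2+\kappa/4$. The point $z$ of $B(x,r)$ nearest to $rv$ therefore satisfies

$$g_{1+\delta}(z)\le\|z-rv\|+1+\delta-R_0+\frac\kappa2\le\frac{\|x\|}2-\sigma-\frac\kappa4.$$

If $\|x\|>r$, take $z=(1-r/\|x\|)x$. Since $\delta+\sigma+\kappa=R_0-1<r/2$,

$$g_{1+\delta}(z)\le\max\Big\{\frac{\|x\|-r+\delta}2,\frac\kappa4\Big\}<\frac{\|x\|}2-\sigma.$$

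Finally, draw $v$ uniformly and run the method on $h$. Its calls and output are independent of $v$. By (7), they are all blind except with the probability stated in the theorem. When they are all blind, the run on $f$ is identical and fails. Averaging over $v$ gives a fixed $v$ with the claimed bound. □

## Appendix D: Proof of Theorem 4

We work with $\Gamma=1$ and rescale at the end. Fix $\theta=10^{-7}$ and $b_0=\theta/36000$. Let $N\ge120$ and $T$ be integers with $N\le T\le b_0^2N^2$, and put

$$a=3/N,\qquad b=\sqrt T/N\le b_0.$$

### D.1. The Chain

Let $p$ be the piecewise linear function through $(-2,1)$, $(-1,0)$, $(1,0)$, $(2,1)$ and $(3,0)$ that is constant on each side of $[-2,3]$. It is $1$-Lipschitz with values in $[0,1]$. Put $\phi(s)=\int_s^\infty p$. Then $\phi$ is nonnegative, nonincreasing and $1$-Lipschitz. Moreover, $\phi=1$ on $[-1,1]$ and $\phi=p^2/2$ on $[2,\infty)$.

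For $w\in\mathbb R^T$ and $1\le i\le T$, define

$$F_i(w)=-w_i+\frac aN\sum_{j>i}\phi(w_j/a),\qquad H_i(w)=\max_{\|u\|\le1}F_i(w+u),\qquad H=\max_iH_i.$$

Given $w$, write $\xi_j=w_j/a$, $p_j=p(\xi_j)$ and $Q_i=\sum_{j>i}p_j^2$.

**Proposition 3.** *Let $u$ attain $H_i(w)$, and put $\tilde p_j=p(\xi_j+u_j/a)$. Then*

$$|u_j|\le ap_j/2,\qquad \tfrac34p_j\le\tilde p_j\le\tfrac32p_j\qquad(j>i).\tag{9}$$

*Moreover, for $i<k$,*

$$\frac1N\sum_{i<j\le k}\phi(\xi_j)\ \le\ \frac{H_i(w)-H_k(w)}a+\xi_i-\xi_k\ \le\ \frac1N\sum_{i<j\le k}\big(\phi(\xi_j)+p_j^2\big).\tag{10}$$

*Proof.* With $e_j$ denoting the coordinate vectors,

$$\nabla F_i(w+u)=-e_i-\frac1N\sum_{j>i}\tilde p_je_j.\tag{11}$$

This vector has norm at least $1$, and optimality forces $u$ to be its normalization. So $|\tilde p_j-p_j|\le|u_j|/a\le\tilde p_j/3$ for $j>i$, which gives (9). As $\phi'=-p$ is $1$-Lipschitz, it follows that $\phi(\xi_j+u_j/a)\le\phi(\xi_j)+p_j^2$.

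For the upper bound in (10), evaluate $F_k$ at the error that has $u_i$ in position $k$, agrees with $u$ after $k$, and is zero elsewhere. For the lower bound, take a maximizer for $H_k$, move its $k$th entry to position $i$, keep the entries after $k$, set the rest to zero, and evaluate $F_i$. Both errors have norm at most $1$. □

**Proposition 4.** *If $\min_jw_j\le2a$, there is a unit vector $d$ such that, for every $\lambda\ge0$, the directional derivative of $H$ satisfies*

$$H'(w;\,6a\mathbf 1-w+\lambda d)\le-\frac{\lambda}{64\sqrt N}.$$

*Proof.* Call $i$ *active* if $H_i(w)=H(w)$. By Danskin's theorem (Theorem 3 in BNT), a directional derivative of $H$ is the largest inner product of the direction with the gradients (11), over active $i$ and their maximizers $u$.

We first show that every active $i$ satisfies

$$\xi_i\le2+\frac{3Q_i+1}{2N}.\tag{12}$$

Assume that $\xi_i>2$. The lower bound in (10) gives $\xi_j\ge\xi_i$ for all $j<i$. Hence the first index $k$ with $\xi_k\le2$ exceeds $i$. We have $\phi(\xi_j)=p_j^2/2$ for $i<j<k$, and $\phi(\xi_k)\le\frac12+2-\xi_k$. The upper bound in (10) now gives

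$$\xi_i\le\xi_k+\frac1N\Big(\frac32Q_i+\frac12+2-\xi_k\Big),$$

which implies (12).

Next, $\tilde p_j>0$ forces $p_j>0$ and so $\xi_j<3$. Using (9), (12) and $p_j\ge p_j^2$, we get for active $i$

$$\frac1a\langle\nabla F_i(w+u),6a\mathbf 1-w\rangle=\xi_i-6-\frac1N\sum_{j>i}\tilde p_j(6-\xi_j)\le\xi_i-6-\frac{9Q_i}{4N}<0.\tag{13}$$

Let $I$ be the set of active indices with $Q_i<N/4$. By (12), they satisfy $\xi_i\le5/2$. At most $N/4+1$ of them have $\xi_i\le-2$, because each such index after the first contributes $1$ to the $Q$ of the first. On $[-2,5/2]$ we have $\phi\ge1/8$. So by (10), the values $\xi_i$ of distinct active indices in this interval differ by at least $1/(8N)$. Therefore

$$|I|\le(N/4+1)+(36N+1)\le37N.$$

Let $l$ be the largest index with $Q_l\ge N/4$, so that $Q_l\le N/4+1$. Put

$$d_0=\sum_{i\in I}e_i+\sum_{j>l}p_je_j,$$

omitting the second sum if there is no such $l$. Then $d_0\ge0$ and $\|d_0\|\le8\sqrt N$. The inner product of (11) with $d_0$ is at most $-1$ for $i\in I$. Every other active $i$ has $i\le l$, and the inner product is then at most $-3Q_l/(4N)\le-1/8$. Taking $d=d_0/\|d_0\|$ and adding (13) proves the claim. □

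### D.2. The Cost Function

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1.05]$ and $0$ on $[1.1,\infty)$. Let $e,v_1,\dots,v_T$ be orthonormal in $\mathbb R^n$, and let $V$ have columns $v_j$. Put $\nu(y)=(\|y\|^2+\frac9{16}\langle e,y\rangle^2)^{1/2}$. Define $f=f_1+f_2+f_3$, where

$$
\begin{aligned}
f_1(y)&=\theta\,\chi(\|y\|)\,\psi\big(\max_iF_i(V^\top y)-0.9\big),\\
f_2(y)&=\psi\big(\nu(y)-5/4\big),\\
f_3(y)&=\theta\,\psi(0.1-3a)\,\chi(2\|y\|).
\end{aligned}
$$

The first term carries the chain, the second dominates for large designs, and the third limits the gap. Write $g^{(1)},g^{(2)},g^{(3)}$ for their worst case costs.

*Separation.* Let $\|y\|\le1.1$. Since $\phi(s)\le1+|s|$, the second term of $F_i(V^\top y)$ is at most $3b^2+1.1b\le0.1$. Hence $F_i(V^\top y)>0.9$ forces $\langle v_i,y\rangle<-0.8$. This can hold for at most one $i$, and it implies

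$$\|y\|>0.8,\qquad \nu(y)^2\le1.21+\tfrac9{16}(1.21-0.64)<\tfrac{25}{16}.$$

Also, $f_3(y)>0$ implies $\|y\|<0.55$, and so $f_2(y)=0$. Thus at most one of $f_1,f_2,f_3$ is positive at any point, and $g=\max\{g^{(1)},g^{(2)},g^{(3)}\}$. Both $f_1$ and $f_3$ take values in $[0,\theta]$.

*Smoothness.* On $B(0,1.1)$, the last factor of $f_1$ equals $\sum_i\psi(F_i(V^\top y)-0.9)$. At each point, at most one summand has a nonzero value or gradient. Further, $\|\nabla F_i\|\le\sqrt2$, and $\nabla F_i$ is $\frac13$-Lipschitz. Comparing two points involves at most two summands, so the sum and its gradient are bounded and Lipschitz with absolute constants. The gradient and Hessian of $\nu$ are bounded by absolute constants where $\nu\ge1$. Hence $f$ and $\nabla f$ are $C_0$-Lipschitz for an absolute constant $C_0\ge1$.

*Worst case costs.* The function $g^{(2)}$ is convex and $\frac54$-Lipschitz, with $g^{(2)}(0)=0$ and $g^{(2)}(x)\ge\|x\|-3/4$. For one choice of sign, $\nu(x\pm e)^2\ge25/16+\|x\|^2$. This gives the first of the two facts

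$$g^{(2)}(x)>\theta\ \text{ if }\|x\|\ge0.04,\qquad g^{(1)}(x)=\theta\psi\big(H(V^\top x)-0.9\big)\ \text{ if }\|x\|\le0.05.\tag{14}$$

The second holds because $\chi(\|y\|)=1$ on $B(x,1)$.

*Gap.* By (14) and the value $f_3(0)$, we have $g\ge\theta\psi(0.1-3a)>0$ everywhere. By (9), $H(0)\le1+3b^2$. Since $a\le3b^2$,

$$g(0)-\inf g\le\theta(3b^2+3a)\le b^2.\tag{15}$$

**Proposition 5.** *There is an absolute constant $c_1>0$ such that $g$ has slope at least $c_1/\sqrt N$ outside*

$$\mathcal E:=\{x\mid\|x\|<0.04\text{ and }\langle v_j,x\rangle>2a\text{ for all }j\}.$$

*Proof.* Let $x\notin\mathcal E$. By (14) and $H(w)\ge1-\min_jw_j$, we have $g(x)\ge\theta\psi(0.1-2a)\ge\theta/800$. In particular, $g^{(3)}<g$ near $x$.

If $g^{(1)}(x)<g(x)$, then $g=g^{(2)}$ near $x$. By convexity, the slope is at least $g^{(2)}(x)/\|x\|$. This is at least $\theta/800$ for $\|x\|\le1$, and at least $1/4$ otherwise.

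If $g^{(1)}(x)=g(x)$, then $\|x\|<0.04$, and Proposition 4 applies at $w=V^\top x$. Put $\lambda=\theta/4000$ and $D=6aV\mathbf 1-x+\lambda Vd$. Then $\|x+D\|\le18b+\lambda$ and $\|D\|\le1$. As $H(w)-0.9\ge0.05$, the chain rule gives

$$(g^{(1)})'(x;D)\le-\frac{\theta\lambda}{1280\sqrt N}.$$

If also $g^{(2)}(x)=g(x)$, convexity gives

$$(g^{(2)})'(x;D)\le g^{(2)}(x+D)-g^{(2)}(x)\le\frac54(18b+\lambda)-\frac\theta{800}\le-\frac\theta{3200}.$$

So $c_1=\theta\lambda/1280$ works in all cases. □

### D.3. Each Call Reveals One Direction

Let $f^{[k]}$ be defined like $f$, with $v_{k+1},\dots,v_T$ replaced by zero. The separation property and the positive lower bound on the worst case cost also hold for $f^{[k]}$, by the same arguments. Put $\tau=a/(4N)$.

**Proposition 6.** *Suppose that $\|x\|>2$, or that $|\langle v_j,x\rangle|\le\tau$ for all $j\ge k$. Then the oracle gives the same answer at $x$ for $f$ and for $f^{[k]}$.*

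*Proof.* Call $y$ *common* if $f=f^{[k]}$ near $y$. By separation, $y$ is common if $f_2(y)+f_3(y)>0$. It is also common if $|\langle v_j,y\rangle|<a$ for all $j>k$. In that case, the pieces $F_i$ with $i\le k$ agree for the two functions, and the others are below $0.9$ on the support of $\chi(\|\cdot\|)$. In particular, $x$ is common.

It remains to show that every maximizer $y$ of either function on $B(x,1)$ is common. The maxima, the maximizers and the germs then coincide.

We may assume that $f_2(y)+f_3(y)=0$. The maximum then lies in $(0,\theta]$, so $\|x\|<0.04$ by (14). Therefore $y$ maximizes the largest piece over $B(x,1)$, with a value above $0.9$.

For $f^{[k]}$, that piece has index $i\le k$. Its gradient is a nonzero vector in the span of $v_1,\dots,v_k$, so $y-x$ lies in this span.

For $f$, (10) gives $(H_k-H_i)/a\ge1/N-2\tau/a>0$ at $V^\top x$ for all $i>k$. So the piece again has index $i\le k$. As $p_j=0$ for $j>k$, (9) gives $\langle v_j,y-x\rangle=0$ for these $j$.

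In both cases $|\langle v_j,y\rangle|\le\tau<a$ for $j>k$, and $y$ is common. □

### D.4. Completion of the Proof

Fix $e$, and draw $(v_1,\dots,v_T)$ uniformly among the orthonormal frames in $e^\perp$. Let $K=\lfloor T/2\rfloor$. Consider a method that calls the oracle at $x^1,\dots,x^{K-1}$ and outputs $x^K$.

Simulate it by answering the $k$th call with $f^{[k]}$. Then $x^k$ depends only on the method's random seed and on $v_1,\dots,v_{k-1}$. Given these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Suppose that

$$n\ge T+8\tau^{-2}\log(8T^2).\tag{16}$$

By (7) and a union bound, with probability at least $3/4$ we have $|\langle v_j,x^k\rangle|\le\tau\|x^k\|/2$ for all $k\le K$ and $j\ge k$.

On this event, Proposition 6 shows by induction that the simulation is the true run on $f$. Moreover, either $\|x^K\|>2$, or at least $T/2$ of the numbers $\langle v_j,x^K\rangle$ are at most $a$. In both cases,

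$$\operatorname{dist}(x^K,\mathcal E)\ge a\sqrt{T/2}>b.$$

By Proposition 5, the slope is at least $c_1/\sqrt N$ throughout $B(x^K,b)$. Averaging gives a fixed $V$ for which this conclusion holds with probability at least $3/4$.

Finally, use the cost $y\mapsto(G\Gamma/C_0)f(y/\Gamma)$ with

$$N=\Big\lfloor\Big(\frac{c_1}{2C_0\varepsilon}\Big)^2\Big\rfloor,\qquad T=\lfloor b_0^2\eta N^2\rfloor.$$

This cost is $G$-Lipschitz with a $(G/\Gamma)$-Lipschitz gradient. If $c$ is small enough, then $\varepsilon\le c\sqrt\eta$ ensures

$$N\ge120,\qquad T\ge N,\qquad c\sqrt\eta\le b\le\sqrt\eta,\qquad K-1\ge c\,\eta\,\varepsilon^{-4}.$$

By (15), the gap is at most $\Delta$. The slope bound becomes $Gc_1/(C_0\sqrt N)\ge2\varepsilon G$, on a ball of radius $b\Gamma$. The right side of (16) is $O(N^4\log N)$, so (16) holds if $C$ is large enough. □
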